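# Learning the Cooperative Optimum Without a Controller in Symmetric Multi-User Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cluster of $M$ identical devices shares a congested service. Each device's success rate is an arbitrary unknown function of its own setting and of the number of devices using each setting. We show that the cluster can learn its best joint profile without a controller. The devices have indices, a clock and a common random seed. They exchange no messages and observe only their own binary outcomes. Over $k$ transactions and a set $\mathcal H$ of profiles, every device has regret $\tilde O(\sqrt{|\mathcal H|k})$, which is minimax optimal up to logarithmic factors even for a controller that sees everything. The same algorithm has polylogarithmic regret when the optimum is unique, without knowing the suboptimality gap. We then prove a general transfer theorem. For any model of the cluster's average success rate, and any centralized algorithm for that model, the devices attain the algorithm's worst-case guarantee after a slowdown that is polynomial in the model's metric entropy and polylogarithmic in $M$ and the horizon. No lower bound on the strength of the interference is needed. The main tool is an imitation rule under which the expected total squared damage caused by a disagreement is polylogarithmic.**

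***Index Terms*—multi-user multi-armed bandits, decentralized learning, symmetric games, congestion, minimax regret**

## I. Introduction

MOBILE devices that offload recognition tasks to the same server compete for its processing time. A device that uploads more frames may improve its own chance of recognition and reduce everyone else's. The best assignment of transmission settings is therefore a property of the whole cluster, and it must be learned.

Atan, Andreopoulos, Tekin and van der Schaar [1] study this problem under two models. In the *device-oriented* model, devices learn independently, and their actions do not affect congestion. In the *service-oriented* model, actions do affect congestion, and the cloud chooses every device's setting. This leaves the case in which congestion is caused by the devices and nobody is in charge. Can device-oriented learning attain service-oriented performance?

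The difficulty is that devices with different samples reach different conclusions, and a mixture of two good profiles can be very bad. Strong interference can be used to send messages, and zero interference makes agreement unnecessary. A worst-case guarantee must cover everything in between, including large clusters in which one device has almost no influence.

### A. Related Work

Most work on decentralized bandits assumes that users of the same resource collide [3]. Without collision sensing, square-root and logarithmic regret are known [4], [6], and square-root regret has been extended to adversarial rewards [9]. Many algorithms transmit bits through deliberate collisions [5], [6]. Bubeck, Budzinski and Sellke [7] use a common seed to obtain square-root regret with no collisions. Liu and Sellke [8] show that optimal gap-dependent and worst-case bounds are incompatible when collisions do not affect feedback. All these results rely on the known form of a collision.

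The closest work on general interference is by Tekin and Liu [2]. For identical users, they allow each resource's reward to depend arbitrarily on its load. They obtain logarithmic regret when users observe that load and know a lower bound on the gap, and near-logarithmic regret otherwise. These guarantees depend on the instance. Chang, Jafarnia-Jahromi and Jain [10] obtain near-logarithmic regret with private samples and hidden actions in a different model, where all users have the same mean reward.

In general games, the dynamics of Marden, Young and Pao [11] select an efficient profile asymptotically under an interdependence assumption. The finite-time guarantees of [12] use an additional bit of feedback between agents.

We borrow several devices from other areas:

- Common coins and graded agreement come from distributed computing [13], [14].
- Shared perturbations are used in replicable learning [15], and our selection lemma follows the exponential-perturbation argument of [16].
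- The transfer theorem uses the halving algorithm [17] and a change of measure of the kind used for the decision-estimation coefficient [18].
- Switching when dissatisfied is a familiar feature of payoff-based dynamics [11].

The new ingredients are the quantitative imitation lemma (Lemma 2) and the reductions built on it.

### B. Paper Contribution

In [1], the cloud permutes the settings among the devices for fairness. We use this permutation for coordination. It gives all devices that follow the same plan the same expected reward. If a disagreement hurts one of them, it hurts all of them equally, and they can change sides together. Our results are as follows.

- For arbitrary symmetric interference, the minimax regret is the same with and without a controller, up to logarithmic factors (Theorems 1 and 3).
- Every centralized worst-case guarantee transfers to the devices, with slowdown $\tilde O(Q^5)$ for a model of metric entropy $Q$ (Theorem 2). The model constrains only the cluster's *average* rate.
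- Symmetry cannot be dropped. Without it, regret can be linear (Theorem 3).

**Table I. Comparison with other multi-user learning results.**

| | [1], service-oriented | [2], identical users | [4], [7] | This work |
|---|---|---|---|---|
| Controller | Yes | No | No | No |
| Interference | Symmetric | Per resource | Collisions | Symmetric |
| Feedback | All outcomes | Own outcome and load | Own outcome | Own outcome |
| Gap required | Yes | For logarithmic regret | No | No |
| Uniform $\tilde O(\sqrt k)$ bound | No | No | Yes | Yes |

Section II gives the model and Section III the two coordination procedures. Sections IV and V present and analyze the learning algorithms. Section VI concludes.

## II. System Description and System Model

### A. Devices and Feedback

There are $M\ge2$ devices and $S\ge2$ settings. A *profile* $h$ is a multiset of $M$ settings. The set $\mathcal H$ of profiles has size $\binom{M+S-1}{S-1}$. Each transaction proceeds as follows.

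1. Each device $m$ chooses a setting $a_m$. These choices form a profile $h$.
2. Outcomes $Y_m\in\{0,1\}$ are drawn with unknown means $\mu(a_m,h)$. Given the settings, they are independent of the past. They may be correlated across devices.
3. Device $m$ observes $Y_m$ only.

Before starting, the devices know $M$, $S$, their own indices, a horizon $T$, and a common random string independent of the system. Draws from this string are called *common*.

The service-oriented model of [1] is the case in which $\mu$ depends on $h$ through a congestion level. We do not require that level to be observed. We treat one contention context, and return to several contexts in Section V-C.

Write
$$\eta(h)=\frac1M\sum_{a\in h}\mu(a,h),\qquad \eta^*=\max_h\eta(h),\qquad \Delta(h)=\eta^*-\eta(h),$$
where the sum counts multiplicities. If the maximizer $h^*$ is unique, let $\Delta_{\min}=\min_{h\ne h^*}\Delta(h)$.

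**Definition 1 (Regret).** For $k\le T$,
$$R(k)=\max_m\Big\{k\eta^*-E\sum_{l=1}^kY_m(l)\Big\}.$$
Replacing the maximum by an average gives the regret of [1]. Our upper bounds therefore cover that regret too. ■

### B. Plans and States

A *plan* is a profile or a distribution $p$ over profiles. We write $\eta(p)$ for the mean of $\eta$ under $p$. In every transaction, a common uniform permutation $\sigma$ of the devices is drawn. A device with plan $h$ plays entry $\sigma(m)$ of the sorted list of $h$. Devices with plan $p$ first make one common draw of $h$ from $p$.

A *state* $x$ assigns a plan to every device. Let $v_m(x)$ be device $m$'s expected outcome in state $x$, and define the *loss*
$$\ell(x)=\big(\eta^*-\min_m v_m(x)\big)_+.$$

**Lemma 1 (Equal Plans Have Equal Values).** Devices with the same plan have the same value. If all devices have plan $p$, that value is $\eta(p)$.

*Proof:* See Appendix A. ■

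### C. Accuracy of Estimates

Put $\lambda=\lceil4\log_2(2MT)\rceil$. Constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ hides powers of $\lambda$. For $y,z\in[0,1]$, let
$$\theta(y)=\arcsin\sqrt y,\qquad d(y,z)=|\theta(y)-\theta(z)|.$$
Writing $d=d(y,z)$, elementary trigonometry gives
$$\sin^2d\le|y-z|\le d,\qquad \cos d=\sqrt{yz}+\sqrt{(1-y)(1-z)}.\tag{1}$$
The Bernoulli relative entropy is at least $-2\ln\cos d\ge d^2$. By Chernoff's bound, the average $\hat y$ of $n$ independent outcomes with mean $y$ therefore satisfies
$$|\hat y-y|\le d(\hat y,y)\le\sqrt{\lambda/n}\tag{2}$$
except with probability $2e^{-\lambda}$.

An *accident* is a violation of (2) by an average taken in a fixed state. Our algorithms compute at most $2MT$ such averages. Section V adds at most $2T$ possible accidents, each of conditional probability at most $e^{-\lambda}$. The probability of any accident is thus at most $1/T$.

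In the analysis, **all losses and potentials are set to zero after the first accident**, and pathwise statements refer to the time before it. If $x_l$ is the state in transaction $l$, then
$$R(k)\le1+E\sum_{l\le k}\ell(x_l).\tag{3}$$

## III. Coordination Without Messages

### A. Imitation

Each device keeps a *fallback* profile, and these profiles form a state $b$. Initially all fallbacks equal one fixed profile. When a new plan $p$ is tried, some devices, called *members*, follow it. The others keep their fallbacks. A device has a *reference* $c_m$, which is a lower bound on $\eta(p)$.

Let $C_0=4608$ and $B=C_0^2\lambda^3$.

**Procedure IMITATE$(p,n)$.** Play $n$ pairs of transactions. In the first transaction of a pair, everyone uses their fallback. In the second, members use $p$ and non-members use their fallbacks. Divide the pairs into consecutive blocks as follows.

1. Make three common draws: a scale $s\ge0$ with probability $\frac34 4^{-s}$, a threshold $\tau$ uniform on $[2^{-s},2^{1-s}]$, and a fair coin marked *join* or *leave*.
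2. Play $B4^s$ pairs with membership fixed, stopping if the $n$ pairs run out. Let $\hat b_m$ and $\hat v_m$ be device $m$'s averages over the first and second transactions of these pairs.
3. On *join*, a non-member becomes a member if $\hat b_m-\hat v_m>\tau$. On *leave*, a member becomes a non-member if $c_m-\hat v_m>\tau$.

**Procedure ADOPT$(h,n)$.** Run IMITATE$(h,n)$, and then make a common uniform choice of one of its pairs. The devices that were members in that pair take $h$ as their new fallback.

Our algorithms call ADOPT fewer than $\lambda$ times. Hence $b$ always contains at most $\lambda$ distinct profiles.

**Definition 2 (Admissible Call and Deficit).** A call is *empty* if no device starts as a member. A nonempty call is *admissible* if all devices run it with the same $p$ and $n$, and all references lie in an interval $[c,c+\delta]$ with $c+\delta\le\eta(p)$.

In a state $x$ of such a call, a member's deficit is $c-v_m(x)$ and a non-member's deficit is $v_m(b)-v_m(x)$. Let $D(x)$ be the maximum of these deficits and zero. ■

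By definition,
$$\ell(x)\le\ell(b)+(\eta^*-c)+D(x).\tag{4}$$

**Lemma 2 (Imitation).** In an empty call, everyone plays their fallback throughout. In an admissible call that starts with all devices as members, nobody leaves. In every admissible call, the states $x_1,x_2,\ldots$ of the second transactions played within the horizon satisfy
$$E\sum_lD(x_l)^2=O(\lambda^5+\lambda^3n\delta^2).\tag{5}$$
The expectation is conditional on the history before the call.

*Proof:* See Appendix A. ■

We will always have $n\delta^2=O(\lambda)$, so the right side of (5) is $O(\lambda^5)$. By (4) and Cauchy–Schwarz, the fallback $b'$ produced by an admissible call of ADOPT satisfies
$$E\,\ell(b')\le(\eta^*-c)+O\big(\sqrt{\lambda^5/n}\big)+\ell(b)\,\mathbf 1\{\text{some device starts as a non-member}\}.\tag{6}$$
An empty call gives $b'=b$.

### B. Selection With a Margin

Suppose that $N\ge2$ items have true scores, and every device knows all scores to within $e_0$.

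**Procedure SELECT$(\varepsilon,e_0)$.** Draw common independent exponential variables $Z_i$ of mean one. Add $(\varepsilon/\lambda)\min\{Z_i,\lambda\}$ to score $i$. Each device chooses the item with the largest perturbed estimate. If that item leads the second largest by $L_m$, the device's *margin* is $\lfloor L_m/(4e_0)\rfloor$.

The *winner* is the item with the largest perturbed true score, with ties broken in a fixed order.

**Lemma 3 (Selection).** The winner's true score is within $\varepsilon$ of the maximum. Margins differ by at most one across devices, and a device with positive margin chooses the winner. For an integer $G\ge1$, the probability that some margin is below $G$ is at most
$$\lambda(4G+2)e_0/\varepsilon+Ne^{-\lambda}.$$

*Proof:* See Appendix A. ■

In particular, if one device has margin at least two, every device has chosen the winner.

## IV. Device-Oriented Learning Under Arbitrary Interference

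### A. Proposed Algorithm

The algorithm eliminates profiles in phases. A device takes part in testing every profile that it considers plausible. It trusts the result only under a stricter condition, which guarantees that everyone took part.

Set
$$A_1=320\lambda,\qquad\varepsilon_r=8^{-r},\qquad e_r=\varepsilon_r/A_1,\qquad n_r=\lambda/e_r^2.$$
After phase $r$, device $m$ holds estimates $y_m^r(h)\in[0,1]\cup\{-\infty\}$. Let $u_m^r=\max_hy_m^r(h)$.

**Algorithm 1.** In phase $r=1,2,\ldots$, device $m$ does the following.

1. For each $h\in\mathcal H$, in a fixed order, run IMITATE$(h,n_r)$.
   - If $r=1$, start as a member with reference $0$, and trust the call.
   - If $r>1$, put $\gamma=u_m^{r-1}-y_m^{r-1}(h)$. Start as a member if $\gamma\le2\varepsilon_{r-1}$, and trust the call if $\gamma\le\varepsilon_{r-1}$. Use reference $y_m^{r-1}(h)-e_{r-1}$.
   - If the call is trusted, let $y_m^r(h)$ be the average outcome of its second transactions. Otherwise set $y_m^r(h)=-\infty$.
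2. Run SELECT$(\varepsilon_r,e_r)$ with estimated scores $\max\{y_m^r(h),u_m^r-4\varepsilon_r\}$. Let $\hat h$ be the chosen profile.
3. Run ADOPT$(\hat h,n_r)$ with reference $y_m^r(\hat h)-e_r$. Start as a member if the margin is at least two.

### B. Analysis

**Lemma 4 (Accuracy and Fallback Loss).** In each phase $r$:

(a) Every finite $y_m^r(h)$ is within $e_r$ of $\eta(h)$. If $\Delta(h)\le4\varepsilon_r$, then $y_m^r(h)$ is finite for every $m$.

(b) Every nonempty call is admissible, uses a profile with $\Delta(h)\le4\varepsilon_{r-1}$, and has $\eta^*-c=O(\varepsilon_r)$ and $n_r\delta^2=O(\lambda)$.

(c) The fallback $b_r$ after the phase satisfies $E\,\ell(b_r)=O(\lambda\varepsilon_r)$.

*Proof:* See Appendix A. ■

**Theorem 1.** *For every system and every $k\le T$, Algorithm 1 satisfies*
$$R(k)=O\big(\lambda^{5/2}\sqrt{|\mathcal H|k}\big).$$
*If the optimal profile is unique, it also satisfies*
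$$R(k)=O\big(\lambda^4|\mathcal H|/\Delta_{\min}\big).$$

*Proof:* Phase $r$ has $|\mathcal H|+1$ calls. By (4), Lemmas 2 and 4, and Cauchy–Schwarz, each has expected loss
$$O\big(n_r\lambda\varepsilon_r+\sqrt{n_r\lambda^5}\big)=O(\lambda^48^r).$$
A phase $r\ge2$ starts within $k$ transactions only if $|\mathcal H|n_{r-1}\le k$. This implies $8^r=O(\sqrt{k/(|\mathcal H|\lambda^3)})$. Phase 1 costs at most $\min\{k,O(|\mathcal H|\lambda^3)\}$. Summing the geometric series and using (3) proves the first bound.

For the second, let $r^*\ge1$ be the first phase with $4\varepsilon_{r^*}<\Delta_{\min}$. Then $8^{r^*}\le32/\Delta_{\min}$. In every phase $r\ge r^*$, the true score $\max\{\eta(h),\eta^*-4\varepsilon_r\}$ of $h^*$ exceeds all others by $4\varepsilon_r$. Its lead after perturbation is at least $3\varepsilon_r\ge10e_r$, so everyone adopts $h^*$. By Lemma 4(b), all later calls for other profiles are empty. No loss occurs after phase $r^*$. ■

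## V. Emulating an Arbitrary Cloud-Based Algorithm

Suppose now that $\eta$ belongs to a known class $\mathcal F$ of functions $\mathcal H\to[0,1]$. The individual rates $\mu(a,h)$ are otherwise arbitrary.

**Definition 3 (Entropy and Centralized Regret).** Let $Q\ge1$ be an integer such that a set $\mathcal F_0$ of at most $2^Q$ functions $\mathcal H\to[0,1]$ approximates every member of $\mathcal F$ uniformly to within $1/T$.

Let $\rho(n)\ge\sqrt n$ be nondecreasing. Assume that, for each horizon $n\le T$, some controller that chooses all settings and sees all outcomes has average regret at most $\rho(n)$ on every system with $\eta\in\mathcal F$. ■

We impose no restriction on how the controller works.

### A. Proposed Algorithm

The devices cannot run the controller on their own outcomes, because their copies would diverge. They instead simulate it against a commonly held guess $\bar f$. The simulation identifies the profiles at which that guess needs checking.

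For a guess $\bar f:\mathcal H\to[0,1]$, write
$$u=\max_h\bar f(h),\qquad d(h)=d(\eta(h),\bar f(h)),$$
and let $\hat h$ be the first maximizer of $\bar f$.

**Lemma 5 (Exploration Measures).** Let $n=2^i\le T$ and $\rho=\rho(n)$. The guess and the controller determine nonnegative measures $W_0,\ldots,W_i$ on $\mathcal H$ such that
$$W_q(\mathcal H)\le\lambda2^q,\qquad \sum_hW_q(h)(u-\bar f(h))\le6\lambda\rho,\qquad W_q\le2W_{q-1}\ \ (q\ge1).\tag{7}$$
Put $X_q=\sum_hW_q(h)d(h)^2$. If $X_q<1/64$, then
$$\eta^*\le u+5\rho/2^q,\qquad \eta(\hat h)\ge u-2^{-q/2}.\tag{8}$$

*Proof:* See Appendix A. ■

The devices check these measures in order. When they find a discrepancy, they halve their set of hypotheses and start again. Each device also keeps an integer *credit*, which limits how much longer it may assume that the others agree with it.

The parameters are
$$\Gamma=512\lambda,\quad P=2Q\lambda^2,\quad G=2P+2,\quad A_2=32\lambda P(4G+2),$$
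$$\Lambda=24\Gamma\lambda^2A_2^2P=O(Q^5\lambda^{15}).$$

**Algorithm 2.** Epoch $i=0,1,\ldots$ lasts $\Lambda n$ transactions, where $n=2^i$. Let $J$ be the least integer with $4^J\ge128\lambda n$. Each device starts the epoch with $V=\mathcal F_0$ and credit $\kappa_m=G$.

1. Let $\bar f$ be the pointwise lower median of $V$, and construct $W_0,\ldots,W_i$.
2. For each *stage* $q=0,\ldots,i$, draw common independent uniform variables $U_h\in[0,1]$, and set
$$\mathcal H_j=\{h:U_h\le\Gamma W_q(h)4^{-j}\},\qquad N_j=|\mathcal H_j|.$$
   For $j=0,\ldots,J$ with $N_j>0$, perform the following *step*.
   - Let $p$ be uniform on $\mathcal H_j$, and put $m_j=\lambda A_2^24^j$. Run IMITATE$(p,2N_jm_j)$, starting as a member if $\kappa_m\ge2$. Use the reference
$$c=\bar f(p)-\sqrt{7\Gamma\lambda/(4^jN_j)}.\tag{9}$$
   - For each $h\in\mathcal H_j$, estimate $\eta(h)$ from the first $m_j$ second transactions in which $h$ was drawn.
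   - Run SELECT$(2^{-j}/4,\,2^{-j}/A_2)$. The item *pass* has score $2^{-j}/2$. For $h\in\mathcal H_j$, the items $(h,\pm)$ have true scores $\pm(\theta(\eta(h))-\theta(\bar f(h)))$.
   - Set $\kappa_m\leftarrow\max\{0,\min\{\kappa_m-2,\text{margin}\}\}$.
   - If the chosen item is $(h,\pm)$, set $V\leftarrow\{f\in V:\pm(f(h)-\bar f(h))>0\}$ and return to line 1.
3. After all stages pass, use the fallback until the middle of the epoch. Then run ADOPT$(\hat h,\Lambda n/4)$ with reference $u-n^{-1/2}$, starting as a member if $\kappa_m\ge2$.

A device whose credit reaches zero uses its fallback for the rest of the epoch. So does a device that cannot carry out an instruction.

### B. Analysis

Assume $\Lambda\le T$, since Theorem 2 is otherwise immediate. Every epoch that starts then has $n\le2T/\Lambda$. In particular, $i+2\le\lambda$ and $J+1\le\lambda$.

We add four kinds of accident.

- (A1) A stage has $X_q\ge1/64$, but there are no $j$ and $h\in\mathcal H_j$ with $d(h)\ge2^{-j}$.
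- (A2) For some $j$, $\sum_{h\in\mathcal H_j}\min\{4^jd(h)^2,4\}>2\Gamma X_q+4\lambda$.
- (A3) For some $j$, $4^jN_j>3\Gamma\lambda n$.
- (A4) A profile in a completed step is drawn fewer than $m_j$ times.

**Lemma 6 (Accidents).** Event (A1) for a given stage, events (A2) and (A3) for a given $j$, and event (A4) for a given profile each have conditional probability at most $e^{-\lambda}$.

*Proof:* See Appendix A. ■

**Lemma 7 (Correctness of an Epoch).** An epoch has at most $2Q\lambda$ stages and $P$ steps, and these fit in its first half. Every nonempty call is admissible with $\delta=0$. A nonempty call of ADOPT has $\eta^*-c\le6\rho(n)/n$. Given the history before the epoch, the probability of reaching its middle without an accident and with some credit below two is at most $1/4$.

*Proof:* See Appendix A. ■

There are thus at most $3\lambda P\le T$ possible accidents of types (A1)–(A3), and at most $T$ of type (A4), as required in Section II-C.

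**Lemma 8 (Regret Bound for Explorations).** The sum of $\eta^*-c$ over the transactions of an epoch's nonempty steps has expectation at most $4\Lambda\rho(n)$.

*Proof:* See Appendix A. ■

**Theorem 2.** *For every system with $\eta\in\mathcal F$ and every $k\le T$, Algorithm 2 satisfies*
$$R(k)=O\Bigg(\Lambda\sum_{i=0}^{\lfloor\log_2(1+k/\Lambda)\rfloor}\rho(2^i)\Bigg),\qquad \Lambda=O(Q^5\lambda^{15}).$$
*In particular, if $\rho(n)=Cn^\alpha$ with $C\ge1$ and $1/2\le\alpha\le1$, then*
$$R(k)=O(C\Lambda^{1-\alpha}k^\alpha).$$

*Proof:* Let $L_i$ be the expected fallback loss at the start of epoch $i$. By (6), Lemma 7 and $\rho(n)\ge\sqrt n$,
$$L_{i+1}\le O\big(\rho(2^i)/2^i\big)+L_i/4.$$
Since $L_0\le1$ and $\rho$ is nondecreasing, induction gives $2^iL_i=O(\rho(2^i))$.

Now sum (4) over epoch $i$, with $n=2^i$. The fallback contributes $\Lambda nL_i=O(\Lambda\rho(n))$. The terms $\eta^*-c$ contribute $O(\Lambda\rho(n))$ by Lemmas 7 and 8. There are at most $P+1$ calls, so Lemma 2 and Cauchy–Schwarz bound the expected total deficit by
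$$O\big(\sqrt{\Lambda n\cdot P\lambda^5}\big)=O(\Lambda\sqrt n).$$
Epoch $i$ starts only if $\Lambda(2^i-1)<k$. Summing over these epochs and applying (3) proves the first claim. The second follows by a geometric sum when $k\ge\Lambda$, and from $R(k)\le k$ otherwise. ■

### C. Discussion

**Corollary 1 (Linear Models).** *If $\eta$ lies in a known linear space of dimension $d_0$, the devices can achieve $R(k)=\tilde O(d_0^{7/2}\sqrt k)$.*

*Proof:* We may assume $d_0\le T$. A volume argument in the supremum norm gives $Q=O(d_0\lambda)$. Linear bandits with bounded rewards admit regret $\tilde O(d_0\sqrt n)$ [20]. Apply Theorem 2. ■

Three cases illustrate the corollary.

- In the model of [1], if the map from profiles to congestion levels $\mathcal G$ is known, then $d_0\le S|\mathcal G|$. The number of devices enters only through logarithms.
- For arbitrary load-dependent resource rates as in [2], with binary outcomes, $d_0\le SM$. The devices do not need to sense the load.
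- If $\eta$ is a polynomial of bounded degree in the fractions of devices using each setting, then $d_0$ is polynomial in $S$ and does not grow with $M$.

For a fixed arbitrary sequence of commonly observed contention levels from a set $\mathcal T$, run one copy of the algorithm per level. The bounds add, and Theorem 1 becomes $\tilde O(\sqrt{|\mathcal T||\mathcal H|k})$.

The following theorem describes the limits of these results.

**Theorem 3.** *The following lower bounds hold even for the average regret.*

*(a) Every algorithm, with or without a controller, has regret $\Omega(\min\{k,\sqrt{|\mathcal H|k}\})$ on some system.*

*(b) Without a controller, the worst-case regret is $\Omega(\min\{k,\sqrt{Sk}\})$ for every $M$, even when outcomes are independent across devices.*

*(c) If two devices may have rate functions that differ by $\zeta\le1/2$, every algorithm without a controller has regret at least $\zeta k/4$ on some system.*

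*Proof:* We use the standard lower bound [19]: there is a prior on $K$-armed Bernoulli bandits, depending only on $K$ and $k$, under which every learner has expected regret $\Omega(\min\{k,\sqrt{Kk}\})$.

For (a), take $\mu(a,h)=f(h)$ and give all devices the same outcome. This is a bandit with $|\mathcal H|$ arms.

For (b), take $\mu(a,h)=f(a)$ with independent outcomes. Each device then faces the same $S$-armed bandit alone.

For (c), give device 1 the constant rate $1/2$. Give device 2 rate $1/2+\zeta$ if device 1 uses setting $a^*$, and rate $1/2$ otherwise. The law of device 1's actions does not depend on $a^*$. For some $a^*$, it uses another setting at least $k/2$ times in expectation. Each such transaction costs $\zeta/2$. ■

Part (a) uses correlated outcomes. If outcomes are known to be independent, a controller can gain by pooling them, and part (b) shows that devices cannot in general recover that gain.

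Our guarantees are statistical. The constants and logarithmic factors are large, and Algorithm 2 need not be computationally efficient. We have not determined how the slowdown must depend on $Q$, or whether the same bounds hold without the common seed.

## VI. Conclusions

Identical devices with a common seed can learn the cooperative optimum from their own outcomes under arbitrary symmetric interference. Without a model, they match the centralized minimax regret up to logarithmic factors. With a model, they inherit any centralized worst-case guarantee after a slowdown polynomial in its entropy. Both results follow from random role assignment, which makes a harmful disagreement equally visible to every device in a group that can change sides.

## Appendix A

**Lemma 1.**

*Proof:* Suppose that $m$ and $m'$ have the same plan. Exchanging $\sigma(m)$ and $\sigma(m')$ preserves the law of $\sigma$ and the realized profile, and it exchanges the two devices' settings. Their values are therefore equal. If everyone follows $h$, the realized profile is $h$ and each device plays a uniform entry of it. Its value is $\eta(h)$. Averaging over $h\sim p$ completes the proof. ■

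**Lemma 2.**

*Proof:* At scale $s$, each block average has error at most $\epsilon_s=2^{-s}/(C_0\lambda)$. If there are no members, then $\hat b_m-\hat v_m\le2\epsilon_s<\tau$, so nobody joins. If everyone is a member, then $c_m-\hat v_m\le\epsilon_s<\tau$, so nobody leaves. In both situations $D=0$.

Define a potential $\Phi$ as the number of distinct fallbacks among non-members if a member exists, and zero otherwise. Set it to zero when the call or the horizon ends. Then $0\le\Phi\le\lambda$. Consider a block that starts with both members and non-members, so that $\Phi\ge1$. Write $D$ for its deficit.

*Decrease of the potential.* Suppose $D>0$ and $3\cdot2^{-s}\le D$. This choice of scale has probability at least $D^2/36$, and it implies $D-2\epsilon_s>\tau$.

If a non-member attains $D$, then by Lemma 1 so does every non-member with the same fallback. On *join*, they all join, and $\Phi$ drops by at least one. If a member attains $D$, all members do. On *leave*, they all leave, and $\Phi$ becomes zero. An accident or a truncated block also makes $\Phi$ zero. Thus $\Phi$ drops with probability at least $D^2/72$.

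*Increase of the potential.* The potential can increase only if some members leave and others stay. If the members' common value is $v$, this requires
$$c-v-\epsilon_s\le\tau\le c+\delta-v+\epsilon_s.$$
The interval has length $\delta+2\epsilon_s$. Since $c-v\le D$, the event also requires $2^{-s}\le2(D+\delta)$. Its probability is therefore at most
$$\sum_{s:\,2^{-s}\le2(D+\delta)}\frac34\,4^{-s}\Big(\frac{2}{C_0\lambda}+\delta2^s\Big)\le\frac{8(D+\delta)^2}{C_0\lambda}+3\delta(D+\delta).$$

An increase has size at most $\lambda$. Using $(D+\delta)^2\le2D^2+2\delta^2$ and $3\lambda\delta D\le D^2/288+648\lambda^2\delta^2$, we obtain
$$E[\Phi_{\rm next}-\Phi\mid\text{past}]\le-\frac{D^2}{144}+652\lambda^2\delta^2.$$
This also holds when all or none of the devices are members.

If $n<B$, then (5) is immediate. Otherwise at most $2n/B$ blocks start, and summing the drift gives
$$E\sum_{\rm blocks}D^2=O(\lambda+\lambda^2\delta^2n/B).$$
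A block's scale is drawn after its state is fixed. Its expected number of pairs within the horizon is at most
$$E\min\{B4^s,T\}\le\tfrac34B(1+\log_4T)+1\le B\lambda.$$
Multiplying the last two bounds proves (5). ■

**Lemma 3.**

*Proof:* The first claim holds because all perturbations lie in $[0,\varepsilon]$. Let $L$ be the lead of the largest perturbed true score. Then $|L_m-L|\le2e_0$, so margins differ by at most one. An item that leads by at least $4e_0$ in a device's estimates leads strictly in the true perturbed scores.

Consider the perturbations without truncation, and condition on all except that of item $i$. By memorylessness, the probability that $i$ wins by at least $x$ is at least $e^{-\lambda x/\varepsilon}$ times the probability that it wins. Summing over $i$ gives $\Pr\{L<x\}\le\lambda x/\varepsilon$. Truncation changes some perturbation with probability at most $Ne^{-\lambda}$. Finally, $L\ge(4G+2)e_0$ makes every margin at least $G$. ■

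**Lemma 4.**

*Proof:* In phase 1, everyone is a member in every call of line 1, so (a) holds and these calls satisfy (b).

Assume (a) for phase $r-1$. Then $|u_m^{r-1}-\eta^*|\le e_{r-1}$, so every finite $\gamma$ is within $2e_{r-1}$ of $\Delta(h)$. There are three consequences.

- If some device is a member, then $\Delta(h)\le2\varepsilon_{r-1}+2e_{r-1}\le4\varepsilon_{r-1}$. All references are then finite and lie in $[\eta(h)-2e_{r-1},\eta(h)]$. This proves (b) for line 1.
- If some device trusts the call, every device has $\gamma\le\varepsilon_{r-1}+4e_{r-1}\le2\varepsilon_{r-1}$. By Lemma 2, everyone is a member throughout. The new estimate is accurate by Lemma 1 and (2).
- If $\Delta(h)\le4\varepsilon_r=\varepsilon_{r-1}/2$, every device trusts the call.

The last two statements prove (a) for phase $r$.

By (a), the estimates in line 2 are within $e_r$ of the true scores $\max\{\eta(h),\eta^*-4\varepsilon_r\}$, including when $y_m^r(h)=-\infty$. The winner therefore has gap at most $\varepsilon_r$. If the call in line 3 is nonempty, everyone has chosen the winner and holds a reference in $[\eta(\hat h)-2e_r,\eta(\hat h)]$. This completes (b).

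Line 2 is reached only if $|\mathcal H|\le T$. By Lemma 3, some device starts line 3 as a non-member with conditional probability at most $10\lambda/A_1+Te^{-\lambda}\le1/16$. Equation (6) gives
$$E\,\ell(b_r)\le O(\lambda\varepsilon_r)+E\,\ell(b_{r-1})/16.$$
Since $\varepsilon_{r-1}=8\varepsilon_r$ and $\ell(b_0)\le1$, induction proves (c). ■

**Lemma 5.**

*Proof:* Feed the controller for horizon $n$ a single Bernoulli outcome with mean $f(h)$, copied to all devices. This defines a bandit learner on $\mathcal H$, whose regret is at most $\rho$ whenever $f\in\mathcal F$.

For $0\le q\le i$, run this learner against $\bar f$. Stop after $2^q$ rounds, or after the first round in which $\sum_l(u-\bar f(h_l))\ge5\rho$, whichever comes first. Let $\nu$ be the stopping round, and let $w_q(h)$ be the expected number of plays of $h$ up to and including it. Then
$$w_q(\mathcal H)\le2^q,\qquad\sum_hw_q(h)(u-\bar f(h))\le5\rho+1\le6\rho.$$
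Define
$$W_q=2^q\mathbf 1_{\hat h}+\sum_{q'=0}^i\min\{1,2^{q-q'}\}\,w_{q'}.$$
Since $i+2\le\lambda$, these measures satisfy (7). The mass at $\hat h$ gives the second inequality of (8).

Suppose that $X_q<1/64$ but $\eta^*>u+5\rho/2^q$. Let $\mathcal E$ be the event $\sum_{l\le\nu}d(h_l)^2\le1/16$. Since $w_q\le W_q$, Markov's inequality gives $\Pr_{\bar f}(\mathcal E)>3/4$.

Either reason for stopping implies $\sum_{l\le\nu}(\eta^*-\bar f(h_l))\ge5\rho$. On $\mathcal E$, Cauchy–Schwarz gives $\sum_{l\le\nu}|\eta(h_l)-\bar f(h_l)|\le\sqrt n\le\rho$. Hence $\sum_{l\le\nu}\Delta(h_l)\ge4\rho$ on $\mathcal E$, and the regret guarantee implies $\Pr_\eta(\mathcal E)\le1/4$.

Now truncate the history just before the outcome of round $\nu$, or of the first round that takes $\sum_ld(h_l)^2$ above $1/16$, whichever comes first. This history determines $\mathcal E$. Let $Z$ be its likelihood ratio of $\eta$ against $\bar f$. By (1) and the martingale property,
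$$E_{\bar f}\Big[\sqrt Z\Big/\prod_l\cos d(h_l)\Big]=1,$$
where the product is over the observed outcomes. That product is always at least $1-\frac12\sum_ld(h_l)^2\ge31/32$. The two laws therefore have Hellinger affinity at least $31/32$, and total variation distance at most $\sqrt{1-(31/32)^2}<1/4$. This contradicts the two bounds on the probability of $\mathcal E$. ■

**Lemma 6.**

*Proof:* Profiles with $d(h)<2^{-J}$ contribute at most $\lambda n4^{-J}\le1/128$ to $X_q$. For every other profile, let $j(h)$ be the least $j\ge0$ with $2^{-j}\le d(h)$. Then $4^{-j(h)}\ge d(h)^2/4$. The events $h\in\mathcal H_{j(h)}$ are independent. If $X_q\ge1/64$, none occurs with probability at most $\exp(-\Gamma/512)=e^{-\lambda}$. This bounds (A1).

A sum $Z$ of independent $[0,1]$-valued variables satisfies $Ee^Z\le e^{(e-1)EZ}$. Hence
$$\Pr\{Z>2EZ+\lambda\}\le e^{-\lambda}.$$
For (A2), apply this to one quarter of the displayed sum, whose own mean is at most $\Gamma X_q$. For (A3), apply it to $N_j$, using $E[4^jN_j]\le\Gamma\lambda n$ and $4^j\le4^J\le\Gamma n$.

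For (A4), the number of draws is binomial with mean $2m_j$. It falls below $m_j$ with probability at most $e^{-m_j/4}\le e^{-\lambda}$. ■

**Lemma 7.**

*Proof:* Call a device's sequence of chosen items its *record*. A record is *correct* if each item in it was the winner of its selection. We first analyze correct records, and then show that all devices with positive credit hold one.

*Length.* If $(h,\pm)$ wins at scale $j$, its true score is at least $2^{-j}/4$. By (1), $\eta(h)-\bar f(h)$ has the stated sign and magnitude at least
$$\frac{4^{-J}}{40}\ge\frac1{40\Gamma n}>\frac1T.$$
The member of $\mathcal F_0$ approximating $\eta$ therefore survives the update. Since $\bar f$ is a median, at least half of $V$ is removed. There are thus at most $Q+1\le2Q$ guesses, $2Q\lambda$ stages and $P$ steps. In the absence of (A3), each step lasts
$$4N_jm_j\le12\Gamma\lambda^2A_2^2n=\frac{\Lambda n}{2P}$$
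transactions.

*Validity of the references.* If *pass* wins at scale $j$, then $d(h)\le\frac34 2^{-j}$ throughout $\mathcal H_j$. In the absence of (A1), a stage in which every step passes has $X_q<1/64$. By Lemma 5, on entering any stage $q$,
$$X_q\le3\lambda,\qquad\eta^*-u\le10\rho/2^q.\tag{10}$$
For $q=0$, these follow directly from $d\le\pi/2$ and $\rho\ge1$.

The sets $\mathcal H_j$ are nested. On reaching scale $j$, we therefore have $d(h)\le2^{1-j}$ throughout $\mathcal H_j$, which also holds for $j=0$. In the absence of (A2),
$$\sum_{h\in\mathcal H_j}4^jd(h)^2\le7\Gamma\lambda.$$
Cauchy–Schwarz shows that the reference (9) is at most $\eta(p)$. If all stages pass, (8) shows that the adoption reference satisfies $c\le\eta(\hat h)$ and $\eta^*-c\le6\rho/n$.

*Agreement.* We claim that credits always differ by at most one, and that all devices with positive credit hold the same correct record. This holds at the start of the epoch. It implies that every nonempty call is admissible, because a member has credit at least two and so all credits are positive.

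Suppose that some credit is at least three before a step. Then everyone starts as a member and remains one, by Lemma 2. All estimates are accurate to within $2^{-j}/A_2$ in the distance $d$. By Lemma 3, the new credits differ by at most one, and each device with positive new credit has chosen the winner. If no credit is at least three, all new credits are zero. This proves the claim.

*Probability of failure.* If every margin is at least $G$, all credits remain at least $G-2P=2$. Apply Lemma 3 successively until the first smaller margin. The selections within the horizon involve at most $3T$ items in total. The failure probability is therefore at most
$$P\,\frac{4\lambda(4G+2)}{A_2}+3Te^{-\lambda}\le\frac14.$$
■

**Lemma 8.**

*Proof:* A step has $4\lambda A_2^2\,4^jN_j$ transactions. By (9) and (10),
$$4^jN_j(\eta^*-c)\le\frac{10\rho}{2^q}\,4^jN_j+4^j\sum_{h\in\mathcal H_j}(u-\bar f(h))+\sqrt{7\Gamma\lambda\,4^jN_j}.$$
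The right side is nonnegative, so we may charge it whether or not the step is reached.

Condition on the start of the stage. Since $\Pr\{h\in\mathcal H_j\}\le\Gamma W_q(h)4^{-j}$, equation (7) and Jensen's inequality bound the expectation of the right side by
$$10\Gamma\lambda\rho+6\Gamma\lambda\rho+\sqrt7\,\Gamma\lambda\sqrt n\le19\Gamma\lambda\rho.$$
There are at most $\lambda$ scales in each of at most $2Q\lambda$ stages. The total is at most $76\Gamma\lambda^2A_2^2P\rho\le4\Lambda\rho$. ■
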